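# A Short Proof of the Equivalence of Randomized and Deterministic Linear Policies for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stopping policy computes a weighted sum of basis functions in each period. A deterministic policy stops when this sum is positive, and a randomized policy stops with a probability that is logistic in the sum. Guan and Mišić (2022) show that the two classes have the same optimal value. They give one proof for the sample average approximation (SAA) problem and another for the true problem, where they also assume that the basis function values put no mass on hyperplanes. We give a single proof of a few lines that covers both problems and needs neither that assumption nor bounded rewards. We then apply the same approach to their other principal results, obtaining their Rademacher complexity bounds with a smaller constant and their NP-Hardness theorem with two periods and unrestricted weights.

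## 1. Introduction

In an optimal stopping problem, a decision maker watches a random system and picks one period in which to collect a reward. The exercise of a Bermudan option is the standard example. When the state has many coordinates, dynamic programming is impractical, and it is common to base the decision on a *score*, a weighted sum of basis functions of the state. The least squares Monte Carlo method of Longstaff and Schwartz (2001) produces policies of this kind.

The weights are hard to optimize directly, because the sample-average reward is a piecewise constant function of them. Guan and Mišić (2022) therefore let the policy stop with a logistic probability, which makes the objective smooth. Their main result, stated as their Theorems 1 and 2, is that this leaves the optimal value unchanged, both on a sample and in expectation.

The delicate point in their proof is a score of exactly zero. There the deterministic policy continues, while the randomized policy stops with probability one half however much the weights are scaled up. On a finite sample, they remove such ties by a perturbation that depends on the sample. For the true problem, they assume that ties have probability zero and treat zero weight vectors as a separate case.

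It is natural to ask: *can one argument handle every distribution, ties included?* We show that it can. Our contributions are as follows.

1. **Equivalence**: We prove both equivalence theorems at once, under weaker hypotheses. The proof has no case analysis on the weights, no sample-dependent perturbation and no exceptional set. Its only outside tools are Tonelli's theorem and Fatou's lemma.
2. **Statistical guarantees**: The same coupling gives a self-contained proof of the Rademacher complexity bounds of Guan and Mišić, with their factor $\sqrt2(\bar G+1)$ reduced to $\bar G$.
3. **Complexity**: The equivalence gives a short proof that the randomized SAA problem is NP-Hard, even with two periods and no constraints on the weights.

Section 2 discusses earlier work. Section 3 sets up the model and states the equivalence theorem. Sections 4 and 5 state the two further results, and Section 6 concludes. All proofs appear in the electronic companion at the end. The proof of the main theorem, in Section EC.1.1, uses only the definitions in Section 3.

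## 2. Literature Review

We draw on three bodies of work.

**Randomized stopping.** When all stopping times are allowed, randomization is well known to leave the optimal value unchanged (see, for example, Gyöngy and Šiška 2008). Bayer et al. (2021) analyze algorithms based on smooth stopping probabilities. Bayer et al. (2023, Proposition 4.2) compare randomized and ordinary stopping times in continuous time. They condition on an independent threshold for one inequality and pass to a pathwise limit for the other, and our proof has the same outline.

The closest work is Guan and Mišić (2022), where both policies must use the same fixed basis functions. The observation that logistic noise can be absorbed into the weight of the constant basis function is theirs, and Step 1 of our proof is a shortened form of it. We differ in the opposite inequality, which is where they need two arguments and an extra assumption. Our theorem numbers and comparisons refer to their March 2022 version. The work also appears in a revised manuscript and in Guan's dissertation, whose proofs we have not examined.

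**Sigmoidal approximation.** Cybenko (1989, proof of Lemma 1) scales the argument of a sigmoid and uses a separate offset to control its value on the separating hyperplane. Our treatment of ties is a one-parameter version of this device. What we add is the observation that it unifies the two equivalence theorems and makes the hyperplane assumption unnecessary.

**Learning theory.** Guan and Mišić bound the Rademacher complexity with the vector contraction inequality of Maurer (2016). We do not invoke that inequality, but we borrow the term-by-term replacement argument from its proof and write it out. A bound related to our Lipschitz estimate is Lemma 4.3 of Bayer et al. (2021). Our hardness proof encodes vertices as unit vectors and edges as their midpoints. This is a standard construction for halfspace learning (see Blum and Rivest 1992, Höffgen et al. 1995, and the exercises in Chapter 8 of Shalev-Shwartz and Ben-David 2014).

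## 3. Problem Definition

We describe the stopping problem (Section 3.1) and the two policy classes (Sections 3.2 and 3.3), and then state the equivalence (Section 3.4). The notation follows Guan and Mišić (2022).

### 3.1. Optimal stopping problem

Write $[T]=\{1,\dots,T\}$. A trajectory $(\mathbf x(1),\dots,\mathbf x(T))$ is drawn from an arbitrary probability distribution on $\mathcal X^T$, where $\mathcal X$ is a measurable space. Stopping in period $t$ at state $\mathbf x$ earns a measurable reward $g(t,\mathbf x)\ge0$. Never stopping earns zero.

The basis functions $\phi_1,\dots,\phi_K:\mathcal X\to\mathbb R$ are measurable, and $\Phi=(\phi_1,\dots,\phi_K)$. A weight vector $\mathbf b=(\mathbf b_1,\dots,\mathbf b_T)$ in the feasible set $\mathcal B\subseteq\mathbb R^{KT}$ assigns to period $t$ the score
$$u_t(\mathbf b)=\mathbf b_t\bullet\Phi(\mathbf x(t)),$$
where $\bullet$ is the inner product.

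### 3.2. Deterministic linear policies

The deterministic policy stops at the first positive score. Its expected reward is
$$J_D(\mathbf b)=\mathbb E\Big[\sum_{t=1}^T g(t,\mathbf x(t))\,\mathbb I\{u_t(\mathbf b)>0\}\prod_{s<t}\mathbb I\{u_s(\mathbf b)\le0\}\Big].\tag{1}$$

### 3.3. Randomized linear policies

Let $\sigma(u)=e^u/(1+e^u)$. On reaching period $t$, the randomized policy stops with probability $\sigma(u_t(\mathbf b))$. Its expected reward is
$$J_R(\mathbf b)=\mathbb E\Big[\sum_{t=1}^T g(t,\mathbf x(t))\,\sigma(u_t(\mathbf b))\prod_{s<t}\big(1-\sigma(u_s(\mathbf b))\big)\Big].\tag{2}$$

Given sample trajectories $\mathbf x(\omega,\cdot)$, $\omega\in[\Omega]$, the SAA objectives $\hat J_D$ and $\hat J_R$ replace the expectations in (1) and (2) by averages over the sample. They are therefore $J_D$ and $J_R$ for the empirical distribution.

### 3.4. Equivalence of deterministic and randomized policies

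We keep the two assumptions that Guan and Mišić make on the policy class, their Assumptions 2 and 3.

**Assumption 1.** *For both policy classes, $\mathcal B=\mathbb R^{KT}$.*

**Assumption 2.** *The function $\phi_1$ is identically one.*

**Theorem 1.** *Under Assumptions 1 and 2, for every distribution of the trajectory,*
$$\sup_{\mathbf b\in\mathcal B}J_D(\mathbf b)=\sup_{\mathbf b\in\mathcal B}J_R(\mathbf b)$$
*in $[0,+\infty]$. In particular, for every finite sample,*
$$\sup_{\mathbf b\in\mathcal B}\hat J_D(\mathbf b)=\sup_{\mathbf b\in\mathcal B}\hat J_R(\mathbf b).$$

The proof (Section EC.1.1) rests on two facts. First, a randomized policy is a deterministic policy with random intercepts. Second, the constant basis function lets us turn a score $u$ into $n^2u-n$. As $n$ grows, this tends to $+\infty$ if $u>0$ and to $-\infty$ if $u\le0$, which reproduces the deterministic decision even at a tie.

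We make three remarks. First, Theorem 1 contains Theorems 1 and 2 of Guan and Mišić. It drops their upper bound on $g$. It also drops their Assumption 4, which requires $(\phi_2,\dots,\phi_K)(\mathbf x(t))$ to lie in any given hyperplane with probability zero. That assumption fails in their option pricing experiments, because the payoff is a basis function and vanishes with positive probability. Theorem 1 applies, for instance, to their architecture consisting of the constant and the payoff.

Second, the proof uses only that $\sigma$ is a continuous distribution function. It applies unchanged to probit or Gumbel stopping probabilities.

Third, either inequality can fail without Assumption 2. Take $K=1$ and a single trajectory. If $T=1$, the basis value is $0$ and the reward is $1$, then $\sup J_D=0$ and $\sup J_R=1/2$. If $T=2$, the basis values are $(0,1)$ and the rewards are $(0,1)$, then $\sup J_D=1$ and $\sup J_R=1/2$.

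## 4. Statistical Properties

Let $f_{\mathbf b}(\omega)$ be the sum inside the expectation in (2), evaluated on sample trajectory $\omega$. The generalization guarantee of Guan and Mišić is expressed through the empirical Rademacher complexity of $\mathcal F=\{f_{\mathbf b}:\mathbf b\in\mathcal B\}$,
$$\hat R(\mathcal F)=\frac1\Omega\,\mathbb E\Big[\sup_{\mathbf b\in\mathcal B}\sum_{\omega=1}^\Omega\epsilon_\omega f_{\mathbf b}(\omega)\Big],$$
where the $\epsilon_\omega$ are independent uniform signs. In this section we replace Assumptions 1 and 2 by their boundedness conditions.

**Assumption 3.** *There are constants $\bar G\ge 0$ and $Q>0$ with $0\le g(t,\mathbf x)\le\bar G$ and $\|\Phi(\mathbf x)\|_\infty\le Q$ for all $t$ and $\mathbf x$.*

**Theorem 2.** *Under Assumption 3, let $B\ge0$ and $\mathcal B=\{\mathbf b\in\mathbb R^{KT}:\|\mathbf b\|_p\le B\}$. Then*
$$\hat R(\mathcal F)\le\frac{\bar GBQ}{\sqrt\Omega}\times\begin{cases}\sqrt{2\log(2KT)}&\text{if }p=1,\\ \sqrt{KT}&\text{if }p=2,\\ KT&\text{if }p=\infty.\end{cases}$$

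Theorem 5 of Guan and Mišić gives these bounds with $\sqrt2(\bar G+1)$ in place of $\bar G$. Our proof (Section EC.1.2) avoids their gradient calculation by running two policies on the same noise. The probability that the policies stop at different times is at most the largest difference between their scores. Because this estimate is in the maximum norm, the contraction step needs no Khintchine inequality.

## 5. Complexity of the Randomized Policy SAA Problem

In the decision form of the randomized SAA problem, we are given a sample with rational basis values and rewards, and a rational target $\theta$. We ask whether some $\mathbf b\in\mathcal B$ has $\hat J_R(\mathbf b)\ge\theta$.

**Theorem 3.** *This decision problem is NP-Hard, even when $T=2$, all rewards lie in $\{0,1\}$, and Assumptions 1 and 2 hold.*

Theorem 6 of Guan and Mišić establishes hardness by a reduction from MAX-3SAT, using three periods and weights constrained to be equal across periods. Our reduction (Section EC.1.3) is from the independent set problem and leaves the weights unrestricted. Theorem 1 therefore applies, and only deterministic policies need to be analyzed.

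## 6. Conclusion

Randomized and deterministic linear policies have the same optimal value whenever the weights are unrestricted and the basis contains a constant. No regularity of the stochastic process is needed, so the sample and population statements are one theorem. The theorem does not say how large the weights must be for a randomized policy to be nearly optimal. Since the bounds of Theorem 2 grow with the weights, estimates of this size for specific option pricing models would be useful.

## References

Bayer C, Belomestny D, Hager P, Pigato P, Schoenmakers J (2021) Randomized optimal stopping algorithms and their convergence analysis. *SIAM Journal on Financial Mathematics* 12(3). Numbering as in arXiv:2002.00816.

Bayer C, Hager P, Riedel S, Schoenmakers J (2023) Optimal stopping with signatures. *Annals of Applied Probability* 33(1). Numbering as in arXiv:2105.00778.

Blum AL, Rivest RL (1992) Training a 3-node neural network is NP-complete. *Neural Networks* 5(1):117–127.

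Cybenko G (1989) Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2(4):303–314.

Garey MR, Johnson DS (1979) *Computers and Intractability*. W. H. Freeman.

Guan X. *Randomized Decision Making in Stochastic Control and Revenue Management*. Ph.D. dissertation, UCLA.

Guan X, Mišić VV (2022) Randomized policy optimization for optimal stopping. arXiv:2203.13446. Revised manuscript at Optimization Online.

Gyöngy I, Šiška D (2008) On randomized stopping. *Bernoulli* 14(2):352–361.

Höffgen KU, Simon HU, Van Horn KS (1995) Robust trainability of single neurons. *Journal of Computer and System Sciences* 50(1):114–125.

Longstaff FA, Schwartz ES (2001) Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies* 14(1):113–147.

Maurer A (2016) A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, 3–17. arXiv:1605.00251.

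Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning*. Cambridge University Press.

---

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Theorem 1

For $\mathbf z\in\mathbb R^T$, let $r(\mathbf b,\mathbf z)$ be the reward from stopping at the first $t$ with $u_t(\mathbf b)>z_t$, or zero if there is no such $t$. Let $\xi_1,\dots,\xi_T$ be independent of each other and of the trajectory, with $\mathbb P(\xi_t<u)=\sigma(u)$. Given the trajectory, the events $\{u_t(\mathbf b)>\xi_t\}$ are independent with probabilities $\sigma(u_t(\mathbf b))$. Hence (1) and (2) read
$$J_D(\mathbf b)=\mathbb E[r(\mathbf b,\mathbf 0)],\qquad J_R(\mathbf b)=\mathbb E[r(\mathbf b,\boldsymbol\xi)].$$
Fix $\mathbf b$, and let $\mathbf e_1=(1,0,\dots,0)\in\mathbb R^K$.

*Step 1: $J_R(\mathbf b)\le\sup J_D$.* For fixed $\mathbf z$, the weights $\mathbf b'_t=\mathbf b_t-z_t\mathbf e_1$ have scores $u_t(\mathbf b)-z_t$, so
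$$\mathbb E[r(\mathbf b,\mathbf z)]=J_D(\mathbf b')\le\sup J_D.$$
Averaging over $\mathbf z$ with respect to the law of $\boldsymbol\xi$ gives the claim, by Tonelli's theorem.

*Step 2: $J_D(\mathbf b)\le\sup J_R$.* The weights $\mathbf b^n_t=n^2\mathbf b_t-n\mathbf e_1$ have scores
$$n^2u_t(\mathbf b)-n\ \longrightarrow\ \begin{cases}+\infty&\text{if }u_t(\mathbf b)>0,\\-\infty&\text{if }u_t(\mathbf b)\le0.\end{cases}$$
So for every realization of the trajectory and of $\boldsymbol\xi$, we have $r(\mathbf b^n,\boldsymbol\xi)=r(\mathbf b,\mathbf 0)$ for all large $n$. Rewards are nonnegative, so Fatou's lemma gives
$$J_D(\mathbf b)\le\liminf_{n\to\infty}J_R(\mathbf b^n)\le\sup J_R.$$

Taking the supremum over $\mathbf b$ in both steps proves the first equality. The second is the first applied to the empirical distribution. $\square$

### EC.1.2. Proof of Theorem 2

Let $\epsilon_{\omega,t}$ be further independent uniform signs, and define
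$$Z_\omega(\mathbf b)=\bar G\sum_{t=1}^T\epsilon_{\omega,t}\,\mathbf b_t\bullet\Phi(\mathbf x(\omega,t)).$$

*Step 1: Comparing two policies.* Fix a trajectory $\omega$ and weights $\mathbf b,\mathbf b'$. Let $\ell_t\le m_t$ be the smaller and larger of the two scores in period $t$, and let $d_t=u_t(\mathbf b)-u_t(\mathbf b')$. Run both policies with the same noise $\boldsymbol\xi$ as in Section EC.1.1, and call their stopping times $\tau,\tau'\in[T]\cup\{+\infty\}$.

The time $\min(\tau,\tau')$ is the first $t$ with $\xi_t<m_t$. Given that it equals $t\in[T]$, the two stopping times differ exactly when $\xi_t\ge\ell_t$. This has conditional probability
$$\frac{\sigma(m_t)-\sigma(\ell_t)}{\sigma(m_t)}\le m_t-\ell_t=|d_t|,$$
because $\sigma'=\sigma(1-\sigma)\le\sigma(m_t)$ on $[\ell_t,m_t]$. Hence $\mathbb P(\tau\ne\tau')\le\max_t|d_t|$.

For each $t$, we also have
$$|d_t|=\Big|\mathbb E\Big[\epsilon_{\omega,t}\sum_s\epsilon_{\omega,s}d_s\Big]\Big|\le\mathbb E\Big|\sum_s\epsilon_{\omega,s}d_s\Big|.$$
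Since rewards lie in $[0,\bar G]$, it follows that
$$|f_{\mathbf b}(\omega)-f_{\mathbf b'}(\omega)|\le\bar G\,\mathbb P(\tau\ne\tau')\le\mathbb E|Z_\omega(\mathbf b)-Z_\omega(\mathbf b')|.\tag{EC.1}$$

*Step 2: Replacing one term at a time.* This step follows Maurer (2016). For any fixed bounded function $h$ on $\mathcal B$,
$$\begin{aligned}
2\,\mathbb E\sup_{\mathbf b}\big[h(\mathbf b)+\epsilon_\omega f_{\mathbf b}(\omega)\big]
&=\sup_{\mathbf b,\mathbf b'}\big[h(\mathbf b)+h(\mathbf b')+f_{\mathbf b}(\omega)-f_{\mathbf b'}(\omega)\big]\\
&\le\mathbb E\sup_{\mathbf b,\mathbf b'}\big[h(\mathbf b)+h(\mathbf b')+|Z_\omega(\mathbf b)-Z_\omega(\mathbf b')|\big]\\
&=\mathbb E\sup_{\mathbf b,\mathbf b'}\big[h(\mathbf b)+h(\mathbf b')+Z_\omega(\mathbf b)-Z_\omega(\mathbf b')\big]\\
&=2\,\mathbb E\sup_{\mathbf b}\big[h(\mathbf b)+Z_\omega(\mathbf b)\big].
\end{aligned}$$
The second line uses (EC.1), and the third uses the symmetry between $\mathbf b$ and $\mathbf b'$. The fourth holds because $Z_\omega$ and $-Z_\omega$ have the same law.

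Apply this for $\omega=1,\dots,\Omega$ in turn. Each time, condition on the signs belonging to the other trajectories and take
$$h(\mathbf b)=\sum_{\omega'<\omega}Z_{\omega'}(\mathbf b)+\sum_{\omega'>\omega}\epsilon_{\omega'}f_{\mathbf b}(\omega').$$
With $V_{t,k}=\sum_\omega\epsilon_{\omega,t}\phi_k(\mathbf x(\omega,t))$ and $1/p+1/q=1$, we obtain
$$\Omega\hat R(\mathcal F)\le\mathbb E\sup_{\mathbf b\in\mathcal B}\sum_\omega Z_\omega(\mathbf b)=\bar G\,\mathbb E\sup_{\mathbf b\in\mathcal B}\mathbf b\bullet\mathbf V=\bar GB\,\mathbb E\|\mathbf V\|_q.\tag{EC.2}$$

*Step 3: The three norms.* These estimates are standard. Each of the $KT$ coordinates satisfies $\mathbb E[V_{t,k}^2]\le\Omega Q^2$, so Jensen's inequality gives
$$\mathbb E\|\mathbf V\|_2\le Q\sqrt{KT\Omega},\qquad\mathbb E\|\mathbf V\|_1\le QKT\sqrt\Omega.$$
For $\lambda>0$, Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
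$$e^{\lambda\mathbb E\|\mathbf V\|_\infty}\le\sum_{t,k}\mathbb E\big[e^{\lambda V_{t,k}}+e^{-\lambda V_{t,k}}\big]\le2KT\,e^{\lambda^2\Omega Q^2/2}.$$
Choosing $\lambda=\sqrt{2\log(2KT)/(\Omega Q^2)}$ yields $\mathbb E\|\mathbf V\|_\infty\le Q\sqrt{2\Omega\log(2KT)}$. Substituting the three estimates into (EC.2) proves the theorem. $\square$

### EC.1.3. Proof of Theorem 3

Take a simple graph with vertex set $[N]$ and $M$ edges, and let $\alpha$ be the size of its largest independent set. Deciding whether $\alpha\ge W$ for a given integer $W$ is NP-Complete (Garey and Johnson 1979).

*Construction of the instance.* Let $\mathbf a_1,\dots,\mathbf a_N$ be the unit vectors of $\mathbb R^N$, and set $T=2$ and $\Phi(\mathbf x)=(1,\mathbf x)$. There are $\Omega=N+M$ trajectories, each remaining at one state:

- For each vertex $i$, the state is $\mathbf a_i$, with reward $1$ in period 1 and $0$ in period 2.
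- For each edge $\{i,j\}$, the state is $(\mathbf a_i+\mathbf a_j)/2$, with reward $0$ in period 1 and $1$ in period 2.

Set $\theta=(M+W-\tfrac12)/\Omega$. The construction takes polynomial time.

*The deterministic optimum.* Given $\mathbf b$, let $S$ be the set of vertices with a positive score in period 1, and let $e(S)$ be the number of edges inside $S$. The score of an edge is the average of the scores of its endpoints, so these $e(S)$ edges stop in period 1 and earn nothing. Thus
$$\Omega\hat J_D(\mathbf b)\le|S|+M-e(S)\le M+\alpha.$$
The second inequality holds because deleting one endpoint of each edge inside $S$ leaves an independent set.

Conversely, let $S$ be a largest independent set. In period 1, use intercept $0$, weight $+1$ on the vertices in $S$ and weight $-1$ on the others. In period 2, use $\mathbf b_2=\mathbf e_1$. Every vertex in $S$ earns $1$. Every edge has a nonpositive score in period 1, so it continues and earns $1$ in period 2. Hence $\sup\hat J_D=(M+\alpha)/\Omega$.

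*The randomized optimum.* By Theorem 1, $\sup\hat J_R=(M+\alpha)/\Omega$ as well. This is strictly above $\theta$ if $\alpha\ge W$ and strictly below $\theta$ otherwise. So some $\mathbf b$ has $\hat J_R(\mathbf b)\ge\theta$ if and only if $\alpha\ge W$. $\square$
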